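# Jointly Optimal Measurement Design and Detection of Random Subspace Signals in Noise of Unknown Variance

Claude

*Autonomous unpublished manuscript*

**Abstract**—A Gaussian signal $\mathbf s=\mathbf H\mathbf x$ of rank $K$ is to be detected by $M$ compressive devices with independent noise of unknown variance. Razavi, Valkama and Cabric proposed two detectors for this problem and proved each optimal within a restricted family of designs, for a prescribed test. We determine the optimum over all measurement matrices and all tests, for every sample size, false alarm probability and signal-to-noise ratio (SNR). The optimal devices are partially correlated and share their power among at most $r=\min(K,M-1)$ of the strongest singular vectors of $\mathbf H$. When the $r$ largest singular values are equal and at least two snapshots are available, we prove that the power is shared equally among the active vectors. The optimal probability of detection is then the largest of $r$ explicit $F$-tail probabilities. We also solve the problem exactly over orthogonal designs and show that they all lose at least a factor $M/r$ in SNR.

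## I. Introduction

Compressive detection aims to decide whether a signal is present from a few linear measurements, without reconstructing it [2], [3]. If the signal subspace is known, the measurements can be matched to it. If the noise variance is unknown, they must also supply a noise reference. The measurement matrix and the test should therefore be chosen together.

Razavi, Valkama and Cabric [1] treat this problem by pointing $M_1$ devices at the strongest signal directions and $M_2=M-M_1$ at the weakest, and comparing the two output energies. For their Maximally-Uncorrelated detector, they bound the probability of detection $P_D$ and show that their design maximizes the bounds among orthogonal designs [1, Theorem 2, Corollary 1]. For their Fully-Correlated detector, they compute $P_D$ and maximize it among designs made of two repeated rows [1, Theorem 4, Corollaries 2 and 3]. In both cases the test is fixed in advance.

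In this paper we maximize the exact $P_D$ in the same model, with no restriction on the matrix or the test.

- Theorem 1 gives the jointly optimal design and test for every $\mathbf H$, in terms of one power vector that obeys an exact allocation rule.
- Theorem 2 finds this vector, and the optimal $P_D$ in closed form, when the leading singular values are equal. This includes every $\mathbf H$ with orthonormal columns.
- Theorem 3 gives the exact optimum over orthogonal designs.
- Corollary 1 improves on both detectors of [1] at all SNRs, using detectors that need no knowledge of the SNR. The gain is at least 3 dB over the Maximally-Uncorrelated detector with the split $M_1=M_2$ recommended in [1].

**Related work:** Measurement design for sparse detection under SNR criteria is studied in [4], and [3] surveys the field. For given measurements, the best invariant test is classical [5], and scale-invariant likelihood ratio detectors for subspace signals are derived in [6]. Projections onto extreme eigenvectors are known to maximize divergences between two fully specified Gaussian laws [7], [8]. De Maio, Lops and Venturino [9] describe a trade-off between diversity and integration in radar code design. They optimize mutual information with known noise covariance, and we use the same trace inequality to align the design.

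The closest relative of Theorem 2 is the theorem of Abbe, Huang and Telatar [10], which says that equal nonzero weights maximize the tail of a weighted sum of exponential variables; see also [11]. From [10] we borrow the derivative identity (5) and the plan of first reducing to two distinct weights. In our problem the weights have both signs, and the test and its threshold move with the design. Excluding two distinct weights therefore needs a different argument, based on Lemma 4. We know of no earlier finite-sample joint optimum for the model of [1].

**Notations and Mathematical Preliminaries:** All data are real. The tail of the $F$-distribution is $\mathbb Q_{F(d_1,d_2)}$. Gamma variables have unit scale, and eigenvalues $\lambda_j(\cdot)$ are listed in decreasing order. We use three standard facts [12].

- *Trace inequality:* for positive semidefinite $K\times K$ matrices, $\operatorname{tr}(\mathbf A\mathbf B)\ge\sum_j\lambda_j(\mathbf A)\lambda_{K+1-j}(\mathbf B)$.
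- *Schur–Horn theorem:* any $M$ nonnegative numbers with sum $M$ are the eigenvalues of a symmetric matrix with unit diagonal.
- *Poincaré separation:* if $\mathbf A$ is symmetric $N\times N$ and $\boldsymbol\Phi\boldsymbol\Phi^T=\mathbf I_M$, then $\lambda_{N-M+j}(\mathbf A)\le\lambda_j(\boldsymbol\Phi\mathbf A\boldsymbol\Phi^T)\le\lambda_j(\mathbf A)$.

**Paper Organization:** Section II states the model and the criterion. Section III derives the optimal detector. Section IV treats orthogonal designs and quantifies the gain over [1]. Section V gives a numerical example, and Section VI concludes.

## II. System Model

Let $\mathbf H\in\mathbb R^{N\times K}$ have rank $K$. Let $\mathbf H\mathbf H^T$ have eigenvalues $\rho_1^2\ge\dots\ge\rho_N^2$ and orthonormal eigenvectors $\mathbf u_1,\dots,\mathbf u_N$. A design is a matrix $\boldsymbol\Phi$ with rows $\boldsymbol\phi_1^T,\dots,\boldsymbol\phi_M^T$, where $2\le M\le N$. As in [1], device $m$ observes, for $n=1,\dots,N_b$,

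$$
\mathcal H_0:\ z_m[n]=\boldsymbol\phi_m^T\mathbf w_m[n],\qquad
\mathcal H_1:\ z_m[n]=\boldsymbol\phi_m^T(\mathbf H\mathbf x[n]+\mathbf w_m[n]).
$$

The vectors $\mathbf x[n]\sim\mathcal N(\mathbf 0,\sigma_x^2\mathbf I_K)$ and $\mathbf w_m[n]\sim\mathcal N(\mathbf 0,\sigma_0^2\mathbf I_N)$ are all independent, and $\sigma_0$ is unknown.

Rescaling a row only rescales its output, and a zero row is useless. We therefore take all rows to have unit norm. With the SNR $\theta=\sigma_x^2/\sigma_0^2>0$, the problem becomes

$$
\mathcal H_0:\ \mathbf z[n]\sim\mathcal N(\mathbf 0,\sigma_0^2\mathbf I_M),\qquad
\mathcal H_1:\ \mathbf z[n]\sim\mathcal N(\mathbf 0,\sigma_0^2\mathbf C),\qquad
\mathbf C=\mathbf I_M+\theta\boldsymbol\Phi\mathbf H\mathbf H^T\boldsymbol\Phi^T. \tag{1}
$$

Fix $\alpha\in(0,1)$. A possibly randomized test has level $\alpha$ if $P_{FA}\le\alpha$ for every $\sigma_0$. Its *guaranteed probability of detection* at $\theta$ is the infimum of $P_D$ over all $\sigma_0$ and all SNRs of at least $\theta$.

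Let $P^\star(\theta)$ be the supremum of this quantity over all designs and all level-$\alpha$ tests. Let $P^\perp(\theta)$ be the same supremum over orthogonal designs, that is, those with $\boldsymbol\Phi\boldsymbol\Phi^T=\mathbf I_M$. Throughout,

$$a=N_b/2,\qquad r=\min(K,M-1).$$

## III. Optimal Compressive Subspace Detection

We first recall the best test for a given design and study how its performance depends on the design. We then optimize the design.

### A. Detector for a Given Design

Let $\mathbf C$ have eigenvalues $\boldsymbol\mu=(\mu_1,\dots,\mu_M)$ and orthonormal eigenvectors $\mathbf t_j$. Put $W_j=\sum_n(\mathbf t_j^T\mathbf z[n])^2$. Then $W_j=2\sigma_0^2X_j$ under $\mathcal H_0$ and $W_j=2\sigma_0^2\mu_jX_j$ under $\mathcal H_1$, where the $X_j$ are independent gamma variables of shape $a$. Define

$$G(\mathbf b)=\mathbb P\Big(\sum_{j=1}^M b_jX_j>0\Big).$$

For a nonconstant positive vector $\boldsymbol\mu$, the function $t\mapsto G((1-t/\mu_j)_j)$ decreases continuously and strictly from 1 to 0 on $[\min\mu_j,\max\mu_j]$. Let $\tau=\tau(\boldsymbol\mu)$ be the point where it equals $\alpha$. The test

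$$
\sum_{j=1}^M\Big(1-\frac{\tau}{\mu_j}\Big)W_j\ \overset{\mathcal H_1}{\underset{\mathcal H_0}{\gtrless}}\ 0 \tag{2}
$$

has $P_{FA}=\alpha$ for every $\sigma_0$, and its probability of detection is

$$
P(\boldsymbol\mu)=G(\mu_1-\tau,\dots,\mu_M-\tau). \tag{3}
$$

Both $\tau$ and $P$ are continuous at nonconstant $\boldsymbol\mu$. Scaling $\boldsymbol\mu$ scales $\tau$ and leaves $P$ unchanged. For constant $\boldsymbol\mu$ the two hypotheses describe the same family of laws, and we set $P(\boldsymbol\mu)=\alpha$.

**Lemma 1** (classical; see [5], [13]). *No level-$\alpha$ test for (1) has $\inf_{\sigma_0}P_D>P(\boldsymbol\mu)$. No test with $P_{FA}=\alpha$ for all $\sigma_0$ has $P_D>P(\boldsymbol\mu)$ at any $\sigma_0$.*

*Proof.* By the Hunt–Stein theorem [13, Section 8.5], a dominated testing problem that is invariant under positive scalings has a scale-invariant maximin test. Such a test depends only on the direction of the stacked data. This direction is uniform under $\mathcal H_0$. Under $\mathcal H_1$ its density is proportional to
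$$\Big(\frac{\sum_jW_j/\mu_j}{\sum_jW_j}\Big)^{-aM}.$$
The Neyman–Pearson lemma gives (2).

For the second claim, $\sum_jW_j$ is complete and sufficient under $\mathcal H_0$. The test therefore has conditional level $\alpha$ given this sum. The conditional likelihood ratio decreases in $\sum_jW_j/\mu_j$, which again gives (2). ∎

The next lemma says that moving eigenvalues away from $\tau$ can only help.

**Lemma 2.** *Let $\boldsymbol\mu$ be nonconstant and $\tau=\tau(\boldsymbol\mu)$. Suppose the positive vector $\boldsymbol\mu'$ has $\mu_j'\ge\mu_j$ whenever $\mu_j>\tau$, and $\mu_j'\le\mu_j$ whenever $\mu_j<\tau$. Then $P(\boldsymbol\mu')\ge P(\boldsymbol\mu)$, strictly if $\mu_j'>\mu_j>\tau$ for some $j$. Moreover, the guaranteed probability of detection of (2) at $\theta$ equals $P(\boldsymbol\mu)$.*

*Proof.* Put $b_j=\mu_j-\tau$. Apply the test built for $\boldsymbol\mu$ to data with any eigenvalues $\boldsymbol\mu'$. Lemma 1 gives

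$$
P(\boldsymbol\mu')\ge G\big((b_j\mu_j'/\mu_j)_j\big). \tag{4}
$$

Under the hypothesis, $b_j\mu_j'/\mu_j\ge b_j$ for all $j$. The function $G$ is increasing in each argument, and strictly so when its arguments have both signs. This proves the first claim.

At SNR $\kappa\theta$ with $\kappa\ge1$, the eigenvectors are unchanged and the eigenvalues are $\mu_j''=1+\kappa(\mu_j-1)$. Put $\tau''=1+\kappa(\tau-1)\le\kappa\tau$ and $\boldsymbol\mu'=\tau\boldsymbol\mu''/\tau''$. Then
$$\mu_j'-\tau=(\kappa\tau/\tau'')(\mu_j-\tau),$$
so $\boldsymbol\mu'$ satisfies the hypothesis. By scale invariance, the probability of detection of (2) at SNR $\kappa\theta$ is the right side of (4), which is at least $P(\boldsymbol\mu)$. ∎

For $\mathbf b$ with nonzero entries of both signs, put $Q=\sum_jb_jX_j$. Let $J_j>0$ be the density at 0 of $Q+b_jE$, where $E$ is an independent unit exponential variable. For $b_j>0$ we have
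$$b_jJ_j=\mathbb E\big[e^{Q/b_j}\mathbf 1\{Q<0\}\big].$$

**Lemma 3.** *At such $\mathbf b$, the function $G$ is smooth and*

$$\partial G/\partial b_j=aJ_j. \tag{5}$$

*If all $b_j=\mu_j-\tau(\boldsymbol\mu)$ are nonzero, then $\tau$ and $P$ are smooth near $\boldsymbol\mu$, and*

$$\partial P/\partial\mu_j=a\,b_jJ_j/\mu_j. \tag{6}$$

*Proof.* For fixed signs, $G$ is the probability of a fixed half-space under an exponential family with natural parameters $-1/|b_j|$. It is therefore smooth. To obtain (5), condition on the variables other than $X_j$, differentiate, and use the identity $xg_a(x)=ag_{a+1}(x)$ for gamma densities.

By (5) and the implicit function theorem, $\tau$ is smooth, and hence so is $P$. Inequality (4) holds for all $\boldsymbol\mu'$, with equality at $\boldsymbol\mu$. Its two sides thus have the same gradient there, which is (6). ∎

### B. Partially-Correlated Compressive Detector

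Let $\Delta=\{\mathbf p\in[0,\infty)^r:\sum_jp_j=M\}$. For $\mathbf p\in\Delta$, the Schur–Horn theorem provides an orthonormal basis $\mathbf t_1,\dots,\mathbf t_M$ of $\mathbb R^M$ such that $\sum_{j\le r}p_j\mathbf t_j\mathbf t_j^T$ has unit diagonal. Hence

$$
\boldsymbol\Phi(\mathbf p)=\sum_{j=1}^r\sqrt{p_j}\,\mathbf t_j\mathbf u_j^T \tag{7}
$$

has unit-norm rows. The same construction is used for signature sequences in [14]. For this design the eigenvalues of $\mathbf C$ are

$$\boldsymbol\mu(\mathbf p)=(1+\theta\rho_1^2p_1,\dots,1+\theta\rho_r^2p_r,1,\dots,1).$$

We call mode $j$ *active* if $p_j>0$. The following theorem shows that no other design needs to be considered.

**Theorem 1.** *For all $\mathbf H$, $M$, $N_b$, $\alpha$ and $\theta$,*

$$P^\star(\theta)=\max_{\mathbf p\in\Delta}P(\boldsymbol\mu(\mathbf p)). \tag{8}$$

*The optimum is attained by the design (7) with the test (2). At every maximizer, the active modes satisfy $\mu_j>\tau$ and, with $Q=\sum_i(\mu_i-\tau)X_i$,*

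$$
p_j\ \propto\ \Big(1-\frac1{\mu_j}\Big)\,\mathbb E\big[e^{Q/(\mu_j-\tau)}\mathbf 1\{Q<0\}\big]. \tag{9}
$$

*Some maximizer has $p_1\ge\dots\ge p_r$.*

*Proof.* Every $\boldsymbol\mu(\mathbf p)$ is nonconstant, so the maximum exists by continuity. By Lemma 2, the design (7) and test (2) guarantee this value.

Now take any design, and let $\lambda_1\ge\dots\ge\lambda_M$ be the eigenvalues of $\boldsymbol\Phi\mathbf H\mathbf H^T\boldsymbol\Phi^T$, so that $\mu_j=1+\theta\lambda_j$. By Lemma 1, no test guarantees more than $P(\boldsymbol\mu)$. We may assume $\boldsymbol\mu$ is nonconstant, since $P\ge\alpha$ always.

Let $k$ be the number of $\mu_j$ above $\tau$. Since $\mu_1>\tau>\mu_M\ge1$, we have $1\le k\le r$. The nonzero $\lambda_j$ are also the nonzero eigenvalues of $\mathbf H^T\boldsymbol\Phi^T\boldsymbol\Phi\mathbf H$. The trace inequality gives

$$
\sum_{j=1}^k\frac{\lambda_j}{\rho_j^2}
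\le\operatorname{tr}\big(\boldsymbol\Phi\mathbf H(\mathbf H^T\mathbf H)^{-1}\mathbf H^T\boldsymbol\Phi^T\big)
\le\operatorname{tr}(\boldsymbol\Phi\boldsymbol\Phi^T)=M.
$$

Define $\mathbf p\in\Delta$ by $p_j=\kappa\lambda_j/\rho_j^2$ for $j\le k$ and $p_j=0$ otherwise. The normalizing factor $\kappa$ is at least 1. Thus $\mu_j(\mathbf p)\ge\mu_j$ for $j\le k$, and $\mu_j(\mathbf p)=1\le\mu_j$ for $j>k$. Lemma 2 gives $P(\boldsymbol\mu(\mathbf p))\ge P(\boldsymbol\mu)$, which proves (8).

Suppose a maximizer had an active mode with $\mu_j\le\tau$. Moving its power to a mode above $\tau$ would strictly increase $P$, by Lemma 2. So the active modes lie above $\tau$, and all other eigenvalues equal $1<\tau$. Lemma 3 applies, and stationarity makes $\rho_j^2b_jJ_j/\mu_j$ constant over the active modes. Substituting $\rho_j^2=(\mu_j-1)/(\theta p_j)$ gives (9).

Finally, apply the construction of $\mathbf p$ above to an optimal design. It yields a maximizer with $\mu_j(\mathbf p)$ nonincreasing in $j$. The right side of (9) increases with $\mu_j$, so $p_j$ is nonincreasing too. ∎

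**Remark 1:** No device in (7) is set aside to measure noise. The combinations $\mathbf t_j^T\mathbf z[n]$ along the inactive directions cancel the signal exactly and supply the reference. In particular, the assumption $\rho_1>\rho_N$ of [1] is unnecessary.

### C. Special Case of a Flat Spectrum

For $1\le k\le M-1$, let $\mathcal D_k$ denote the following equal-power detector:

$$
\boldsymbol\Phi=\sqrt{\frac Mk}\sum_{j=1}^k\mathbf t_j\mathbf u_j^T,\qquad
\frac{\frac1k\sum_{j\le k}W_j}{\frac1{M-k}\sum_{j>k}W_j}\ \overset{\mathcal H_1}{\underset{\mathcal H_0}{\gtrless}}\ \gamma_k=\mathbb Q^{-1}_{F(kN_b,(M-k)N_b)}(\alpha).
$$

As in (7), the $\mathbf t_j$ are chosen to give unit-norm rows. Neither the design nor the test depends on $\theta$ or $\sigma_0$.

We will show that one of these detectors is exactly optimal when the leading singular values are equal. The proof rests on the following moment inequality.

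**Lemma 4.** *Let $Y_1,Y_2$ be independent gamma variables of shapes $A_1,A_2\ge1$. Let $\beta_1>\beta_2>0$ and $V=\beta_1Y_1+\beta_2Y_2$. For real $m>-1$ put $y_j(m)=\mathbb E[Y_jV^m]/\mathbb E[V^m]$. For $m>0$ put*

$$\pi_j(m)=y_j(m)-y_j(m-1),\qquad \zeta_m=m\,\mathbb E[V^{m-1}]/\mathbb E[V^m].$$

*If $m>0$ and $\zeta_m\beta_1<1$, then*

$$
0\le\frac{\pi_1(m)(1-\zeta_m\beta_1)^2}{A_1\beta_1}\le\frac{\pi_2(m)(1-\zeta_m\beta_2)^2}{A_2\beta_2}. \tag{10}
$$

*Proof.* Put $n_j(m)=y_j(m)-A_j$. Integration by parts in $Y_j$ gives

$$n_j(m)=m\,v_j(m),\qquad v_j(m)=\mathbb E[\beta_jY_jV^{m-1}]/\mathbb E[V^m]\in(0,1).$$

Since $v_1+v_2=1$, we have $\pi_1+\pi_2=1$. For $m>0$ we also have

$$n_j(m)=\zeta_m\beta_j\,y_j(m-1)>0. \tag{11}$$

Dividing (11) at $m+1$ by (11) at $m$ gives

$$
\Big(1+\frac{\pi_j(m+1)}{n_j(m)}\Big)\Big(1-\frac{\pi_j(m)}{y_j(m)}\Big)=\frac{\zeta_{m+1}}{\zeta_m},\qquad j=1,2, \tag{12}
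$$

and both factors on the left are positive. We first prove that, for all $m>0$,

$$0\le\pi_1(m)\le\pi_1(m+1)\le1. \tag{13}$$

*(i) If $0<m\le1$, then $0\le\pi_1(m)\le1$ and $\pi_1(m)\le\pi_1(m+1)$.*

The ratio $U=Y_1/(Y_1+Y_2)$ is independent of $Y_1+Y_2$. Weighting by $V^m$ therefore weights the law of $U$ by $\ell(U)^m$, where $\ell(u)=\beta_1u+\beta_2(1-u)$. Both $\ell(u)$ and $\beta_1u/\ell(u)$ increase in $u$, so $v_1(m)$ is nondecreasing in $m$. The claim follows from

$$\pi_1(m)=mv_1(m)+(1-m)v_1(m-1)\in[0,v_1(m)]$$

and

$$\pi_1(m+1)=v_1(m+1)+m\big(v_1(m+1)-v_1(m)\big)\ge v_1(m).$$

*(ii) If $0\le\pi_1(m)\le1$, then $\pi_1(m+1)\le1$.*

Otherwise $\pi_2(m+1)<0\le\pi_2(m)$, so the left side of (12) is below 1 for $j=2$. Since $y_1(m)\ge n_1(m)+1$, for $j=1$ it exceeds
$$\Big(1+\frac1{n_1(m)}\Big)\Big(1-\frac1{n_1(m)+1}\Big)=1.$$
This is a contradiction.

*(iii) If (13) holds at $m$, then $\pi_1(m+1)\le\pi_1(m+2)$.*

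Put $d_j=\pi_j(m+1)\ge0$ and

$$
\varphi(x)=\beta_2\big(n_1(m+1)+xd_1\big)\big(y_2(m)+xd_2\big)-\beta_1\big(n_2(m+1)+xd_2\big)\big(y_1(m)+xd_1\big).
$$

The coefficient of $x^2$ is $(\beta_2-\beta_1)d_1d_2\le0$, so $\varphi$ is concave. By (11), $\varphi(0)=0$. Since $d_1\ge\pi_1(m)$ and $d_2\le\pi_2(m)$,

$$\varphi(-1)\ge\beta_2n_1(m)y_2(m-1)-\beta_1n_2(m)y_1(m-1)=0.$$

Concavity gives $\varphi(1)\le0$. By (11) at $m+2$,

$$\varphi(1)=\big(d_1-\pi_1(m+2)\big)\big(\beta_2y_2(m+1)+\beta_1y_1(m+1)\big).$$

Hence $d_1\le\pi_1(m+2)$.

Statements (i) and (ii) give (13) on $(0,1]$. Statements (iii) and (ii) carry it from $m$ to $m+1$. So (13) holds for all $m>0$.

We now drop the argument $m$. By (12) and (13),
$$\Big(1+\frac{\pi_1}{n_1}\Big)\Big(1-\frac{\pi_1}{y_1}\Big)\le\Big(1+\frac{\pi_2}{n_2}\Big)\Big(1-\frac{\pi_2}{y_2}\Big),$$
that is,

$$\frac{\pi_1(A_1-\pi_1)}{n_1y_1}\le\frac{\pi_2(A_2-\pi_2)}{n_2y_2}. \tag{14}$$

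Put $x_j=\zeta_m\beta_j$, so that $0<x_2<x_1<1$. Solving (11) gives
$$n_j=\frac{x_j(A_j-\pi_j)}{1-x_j},\qquad y_j=\frac{A_j-x_j\pi_j}{1-x_j}.$$
Put $h_j=\pi_j(1-x_j)^2/(A_jx_j)\ge0$ and $\omega_j=x_j^2/(1-x_j)^2$. Then (14) reads

$$\frac{h_1}{1-\omega_1h_1}\le\frac{h_2}{1-\omega_2h_2}.$$

The denominators equal $1-x_j\pi_j/A_j$ and are positive. Cross-multiplying gives $h_1\le h_2-(\omega_1-\omega_2)h_1h_2\le h_2$, which is (10). ∎

**Theorem 2.** *Let $N_b\ge2$ and $\rho_1=\dots=\rho_r=\rho$. Then the nonzero entries of every maximizer in (8) are equal. Consequently, one of $\mathcal D_1,\dots,\mathcal D_r$ is optimal among all designs and all level-$\alpha$ tests, and*

$$
P^\star(\theta)=\max_{1\le k\le r}\ \mathbb Q_{F(kN_b,(M-k)N_b)}\Big(\frac{\gamma_k}{1+\theta\rho^2M/k}\Big). \tag{15}
$$

*Proof.* Take a maximizer, and rescale $\boldsymbol\mu$ so that $\tau=1$ there. By Theorem 1, $b_j=\mu_j-\tau$ is positive on the active modes. On the other coordinates, of which there is at least one, it has a common value $-c<0$. Because the $\rho_j$ are equal, every small transfer $(\mu_i+\varepsilon,\mu_j-\varepsilon)$ between active modes is feasible. Suppose that the active $b_j$ are not all equal.

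For rational $F$, write

$$\langle F\rangle=\frac1{2\pi}\int_{\mathbb R}F(\mathrm i\xi)\prod_{j=1}^M(1+\mathrm i\xi b_j)^{-a}\,d\xi .$$

By Fourier inversion, $\langle1\rangle$ is the density of $Q$ at 0. A factor $1/(1+sb)$ in $F(s)$ adds an independent term $bE$ to $Q$, and a factor $s$ differentiates the density. In particular, $J_j=\langle1/(1+sb_j)\rangle$. Here $aM\ge3$, so all integrals below converge absolutely and may be differentiated in $\mathbf b$.

By (6), along a transfer between modes $i$ and $j$,

$$
\frac{dP}{d\varepsilon}=\frac{a(b_i-b_j)}{\mu_i\mu_j}\,\Psi_{ij},\qquad
\Psi_{ij}=\Big\langle\frac{\tau-sb_ib_j}{(1+sb_i)(1+sb_j)}\Big\rangle. \tag{16}
$$

At the maximizer, therefore, $\Psi_{ij}=0$ for all active $i,j$ with $b_i\ne b_j$.

*Step 1: There are at most two active values.* Suppose $b_1,b_2,b_3$ are distinct active values. Let $D$ be the density of $Q+b_1E_1+b_2E_2+b_3E_3$, with independent unit exponentials $E_i$. The equation $\Psi_{12}=0$ reads

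$$D(0)+(b_3-b_1b_2)D'(0)-b_1b_2b_3D''(0)=0.$$

Subtracting the corresponding equation for $\Psi_{13}$ gives $(b_3-b_2)(1+b_1)D'(0)=0$. Hence $D'(0)=0$ and $D''(0)=D(0)/(b_1b_2b_3)>0$. But $a\ge1$, so $D$ is a convolution of log-concave densities and is itself log-concave. This is a contradiction.

*Step 2: Identities at a point with two active values.* Label the coordinates so that these values are $b_1>b_2>0$, with multiplicities $k_1,k_2$. Let $b_0=-c$ have multiplicity $k_0\ge1$. Put

$$w=b_1b_2,\qquad q(s)=(1+sb_1)(1+sb_2),$$
$$A_0=ak_0,\qquad A_j=ak_j+1\quad(j=1,2).$$

Let $f$ be the density of $Q+b_1E_1+b_2E_2$, whose transform is $\prod_{j=0}^2(1+sb_j)^{-A_j}$. Write $[F]=\langle F/q\rangle/f(0)$. Then $[1]=1$, and $\Psi_{12}=0$ says that

$$[s]=f'(0)/f(0)=1/w. \tag{17}$$

For $j=0,1,2$ define $\chi_j=[(ws-1)/(1+sb_j)]$. By (17),

$$\Big[\frac{s(1-ws)}{1+sb_j}\Big]=\frac{\chi_j}{b_j}. \tag{18}$$

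For polynomials $F$ of degree at most 2, integration by parts gives
$$[F']=\sum_{j=0}^2A_jb_j\Big[\frac F{1+sb_j}\Big].$$
Taking $F=ws-1$ yields $\sum_jA_jb_j\chi_j=w$. Taking $F=s(ws-1)$ yields the first identity below. Eliminating $\chi_0$ between the two yields the second:

$$
\sum_{j=0}^2A_j\chi_j=-1,\qquad \sum_{j=1}^2A_j(b_j+c)\chi_j=w-c. \tag{19}
$$

*Step 3: We have*

$$0\le\chi_1/b_1\le\chi_2/b_2. \tag{20}$$

Put $m=A_0-1\ge0$ and $\beta_j=b_jc/(b_j+c)$ for $j=1,2$, so that $\beta_1>\beta_2$. Take $Y_j$ and $V$ as in Lemma 4. Let $f_j$ be the convolution of $f$ with the density of $b_jE$. Then
$$\chi_j=\big(wf_j'(0)-f_j(0)\big)/f(0).$$

Condition on the positive terms of the sum, and absorb the resulting exponential factor into their gamma densities. This gives, for $x\le0$ and a common constant $C>0$,

$$
f(x)=Ce^{x/c}\,\mathbb E[(V-x)^m],\qquad
f_j(x)=\frac{Cc\,e^{x/c}}{A_j(b_j+c)}\,\mathbb E[Y_j(V-x)^m].
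$$

If $m=0$, then (17) gives $w=c$. Hence $\chi_1=\chi_2=0$, and (20) holds.

If $m>0$, then (17) gives $\zeta_m=1/c-1/w$. Consequently,

$$
1-\zeta_m\beta_j=\frac{c\,(1+b_j/w)}{b_j+c}>0,\qquad
\chi_j=\frac{w\zeta_m\,c\,\pi_j(m)}{A_j(b_j+c)}.
$$

Combining these,

$$
\frac{\chi_j}{b_j}=\frac{w\zeta_m}{(1+b_j/w)^2}\cdot\frac{\pi_j(m)(1-\zeta_m\beta_j)^2}{A_j\beta_j}.
$$

The first factor is positive and is smaller for $j=1$. Lemma 4 now gives (20).

*Step 4: The point is not a maximizer.* Consider the transfer $(\mu_1+\varepsilon,\mu_2-\varepsilon)$, and let a dot denote $d/d\varepsilon$ at $\varepsilon=0$. The first two entries of $\mathbf b$ have derivatives $1-\dot\tau$ and $-1-\dot\tau$. All other entries have derivative $-\dot\tau$.

By (17), $J_j=f(0)(1+1/b_j)$ for $j=1,2$. By (3) and (5), the condition $\dot P=0$ reads $J_1-J_2=\dot\tau\sum_{i=1}^MJ_i$. Thus

$$\dot\tau=-\frac{b_1-b_2}{wS},\qquad S=\frac1{f(0)}\sum_{i=1}^MJ_i. \tag{21}$$

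Since $G$ is homogeneous of degree zero, $\sum_ib_iJ_i=0$. The $J_i$ of the inactive coordinates therefore sum to at least $(b_1J_1+b_2J_2)/c$, and

$$S\ge2+\frac1{b_1}+\frac1{b_2}+\frac{2+b_1+b_2}{c}. \tag{22}$$

Differentiating $\Psi_{12}$ under the integral gives

$$
\begin{aligned}
\frac{\dot\Psi_{12}}{f(0)}={}&\big[\dot\tau+s(b_1-b_2)+s\dot\tau(b_1+b_2)\big]\\
&+\Big[s(1-ws)\Big(\frac{a+1}{1+sb_2}-\frac{a+1}{1+sb_1}+\dot\tau\sum_{j=0}^2\frac{A_j}{1+sb_j}\Big)\Big].
\end{aligned}
$$

By (17), (18) and (21), this becomes

$$
\frac{\dot\Psi_{12}}{f(0)}=\frac{b_1-b_2}{w}\Big(1-\frac BS\Big)+(a+1)\Big(\frac{\chi_2}{b_2}-\frac{\chi_1}{b_1}\Big), \tag{23}
$$

where $B=1+1/b_1+1/b_2+\sum_{j=0}^2A_j\chi_j/b_j$. By (19) and $\chi_1\ge0$,

$$
\sum_{j=0}^2\frac{A_j\chi_j}{b_j}
=\frac1c+\sum_{j=1}^2\frac{A_j(b_j+c)\chi_j}{b_jc}
\le\frac1c+\frac{w-c}{b_2c}<\frac{1+b_1}{c}.
$$

Comparing with (22), we get $B<S$. The first term of (23) is therefore positive, and the second is nonnegative by (20). Since $\Psi_{12}=0$ at $\varepsilon=0$, (16) gives

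$$\ddot P=\frac{a(b_1-b_2)}{\mu_1\mu_2}\,\dot\Psi_{12}>0,$$

which contradicts maximality.

Hence a maximizer has $k$ active modes of power $M/k$ each, for some $k\le r$. By symmetry we may take them to be the first $k$. The test (2) is then the test of $\mathcal D_k$. Under $\mathcal H_1$ its statistic is $1+\theta\rho^2M/k$ times an $F(kN_b,(M-k)N_b)$ variable. This proves (15). ∎

## IV. Compressive Detection with Orthogonal Measurements

We now turn to the class of designs in [1, Corollary 1]. For $1\le k\le M-1$, let $\boldsymbol\Phi^{(k)}$ have as its rows the first $k$ and the last $M-k$ of the vectors $\mathbf u_j^T$. Up to scaling and rotations within the two groups, this is the Maximally-Uncorrelated design with $M_1=k$. For it the eigenvalues of $\mathbf C$ are

$$
\mu^{(k)}_j=\begin{cases}1+\theta\rho_j^2,&j\le k,\\ 1+\theta\rho_{N-M+j}^2,&j>k.\end{cases}
$$

**Theorem 3.** *For all $\mathbf H$, $M$, $N_b$, $\alpha$ and $\theta$:*

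*(a) $P^\perp(\theta)=\max_{1\le k\le M-1}P(\boldsymbol\mu^{(k)})$, attained by $\boldsymbol\Phi^{(k)}$ with the test (2).*

*(b) For the energy-ratio test of [1] with any split $(M_1,M_2)$, the design $\boldsymbol\Phi^{(M_1)}$ maximizes the exact $P_D$ among orthogonal designs.*

*Proof.* (a) Take an orthogonal design with nonconstant eigenvalues $\mu_1\ge\dots\ge\mu_M$, of which $k$ exceed $\tau$. Poincaré separation gives $\mu_j^{(k)}\ge\mu_j$ for $j\le k$, and $\mu_j^{(k)}\le\mu_j$ for $j>k$. Lemmas 1 and 2 complete the proof.

(b) The test rejects when $\sum_n\mathbf z[n]^T\mathbf R\,\mathbf z[n]>0$, where $\mathbf R=\operatorname{diag}(\mathbf I_{M_1},-\gamma\mathbf I_{M_2})$. The threshold $\gamma>0$ does not depend on the design. Thus $P_D=G(\boldsymbol\nu)$, where $\boldsymbol\nu$ lists the eigenvalues of $\mathbf A=\mathbf C^{1/2}\mathbf R\mathbf C^{1/2}$. By the law of inertia, $M_1$ of these are positive and $M_2$ are negative.

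Since $\mathbf A\preceq\mathbf C$, the $j$-th largest positive eigenvalue is at most $\mu_j\le1+\theta\rho_j^2$. Since $-\mathbf A^{-1}\preceq\gamma^{-1}\mathbf C^{-1}$, the $i$-th smallest modulus of a negative eigenvalue is at least
$$\gamma\mu_{M+1-i}\ge\gamma(1+\theta\rho_{N+1-i}^2).$$
The design $\boldsymbol\Phi^{(M_1)}$ attains all these bounds, and $G$ is increasing in each argument. ∎

Part (b) extends [1, Corollary 1] from the two bounds to $P_D$ itself. The next corollary shows how much is gained by giving up orthogonality.

**Corollary 1.** *For all $\mathbf H$, $M$, $N_b$, $\alpha$ and $\theta$:*

*(a) $P^\star(r\theta/M)\ge P^\perp(\theta)$.*

*(b) At SNR $M_1\theta/M$, the detector $\mathcal D_{M_1}$ has at least the $P_D$ that the Maximally-Uncorrelated detector with split $(M_1,M_2)$ has at SNR $\theta$.*

*(c) At the same SNR, $\mathcal D_1$ has a strictly larger $P_D$ than the Fully-Correlated detector with any split.*

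*Proof.* (a) Take an orthogonal design with nonconstant $\boldsymbol\mu$ at SNR $\theta$. It has $k\le r$ eigenvalues above $\tau$, and these satisfy $\mu_j\le1+\theta\rho_j^2$. At SNR $r\theta/M$, the design of $\mathcal D_k$ has eigenvalues $1+\theta\rho_j^2r/k$ for $j\le k$, and 1 otherwise. Lemma 2 applies.

(b) At the stated SNRs, the numerators of the two energy ratios have the same law, and the thresholds agree. In both detectors the denominator is independent of the numerator. It contains only noise for $\mathcal D_{M_1}$, and is stochastically at least as large for the other detector.

(c) Let $\gamma=\mathbb Q^{-1}_{F(N_b,N_b)}(\alpha)$. The test of $\mathcal D_1$ is the test (2) for its design. By Lemma 1 it is at least as powerful as the test $W_1/W_2>\gamma$. Its $P_D$ is therefore at least

$$
\mathbb Q_{F(N_b,N_b)}\Big(\frac{\gamma}{1+M\theta\rho_1^2}\Big)>
\mathbb Q_{F(N_b,N_b)}\Big(\frac{1+M_2\theta\rho_N^2}{1+M_1\theta\rho_1^2}\,\gamma\Big).
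$$

The right side is the $P_D$ of the Fully-Correlated detector [1, Theorem 4]. ∎

**Remark 2:** Like the Fully-Correlated detector, these gains use the assumption of [1] that the devices have independent noise. If all devices instead share one noise vector, whitening turns every design of rank $M$ into an orthogonal one, and designs of lower rank are no better. Theorem 3(a) is then the optimum over all designs and tests.

## V. Numerical Results

Let $M=4$, $N_b=2$, $K=3$, $N\ge6$, $\mathbf H^T\mathbf H=\mathbf I_3$ and $\alpha=0.01$. The table gives $P_D$, evaluated from the exact $F$-tail formulas. Each detector of [1] is shown with its best split. In this example the best Maximally-Uncorrelated detector attains $P^\perp$, by Theorem 3(a).

| SNR | Fully-Correlated | Maximally-Uncorrelated | Optimum (15) |
|---|---|---|---|
| 0 dB | 0.0388 | 0.0446 ($M_1=1$) | 0.1937 ($k=1$) |
| 10 dB | 0.2385 | 0.4240 ($M_1=1$) | 0.7747 ($k=1$) |
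| 20 dB | 0.7525 | 0.9491 ($M_1=2$) | 0.9845 ($k=2$) |

At the two lower SNRs, the optimum points all four devices in one direction. At 20 dB it spreads them over two directions.

## VI. Conclusion

We found the jointly optimal measurement design and test for compressive detection of a Gaussian subspace signal with unknown noise variance, at finite sample size. The optimal design spends all its power on the strongest modes and obtains its noise reference from redundancy among the devices. For a flat leading spectrum, it uses equal powers and an $F$-test, and its performance is given by (15). For unequal singular values or a single snapshot, the optimum is characterized by (8) and (9), but we have no closed form for the powers. Designs that change between snapshots lie outside the model considered here.
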